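\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\BR}{\mathrm{BR}}

\begin{document}
\title{Heterogeneous Samples and Arbitrary Dynamics\\ in Contracting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a contracting game, two players earn positive payoffs if they choose the same action, and zero otherwise. We study two populations whose members best respond to random samples of each other's actions. With two actions, play is known to converge. We show that with more actions, and suitably chosen payoffs and sample sizes, it can do essentially anything: every smooth flow on a closed manifold is approximated, up to a rescaling of time, on a locally attracting invariant manifold. In particular, there are robust chaotic attractors. Three actions suffice for stable cycles of almost full amplitude. The constructions use heterogeneous sample sizes and players who rank the contracts in opposite orders. The attraction cannot be made almost global in a robust way, because generically some stable state uses only the players' favorite actions.
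\end{abstract}

\section{Introduction}

When parties must agree on one of several contracts, repeated interaction is expected to produce a convention (Young, 1998). Arigapudi, Heller and Schreiber (2025, henceforth AHS) show that it need not. If agents best respond to samples of different sizes, a state with frequent miscoordination can be stable. Their two-action analysis nevertheless preserves one part of the usual prediction: every trajectory converges, so long-run behavior is described by a stationary state.

For games with more actions, AHS give conditions under which all pure equilibria are unstable, but they do not determine where play goes instead. This paper shows that stationary states do not suffice to describe the outcome. Within their model, long-run behavior can be as complicated as that of any smooth dynamical system.

\paragraph{Highlights of the Model}
We use the many-action model of AHS (Online Appendix B.3) without change. The game has positive payoffs on the diagonal and zeros elsewhere, so every profitable deviation from a pure profile leads directly to a strict equilibrium. There is one population for each role. An entering agent draws a sample from the other population and adopts the best response to it. Each population has a fixed, finitely supported distribution of sample sizes. Time is continuous and there are no aggregate shocks.

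\paragraph{Main Results}
Take any smooth flow on a closed manifold, and any smooth function from the manifold to $(0,1)$. Theorem \ref{thm:main} constructs an environment with a locally attracting copy of the manifold. On this copy the dynamics approximate the given flow, after a rescaling of time, and the share of population 2 that plays the first action approximates the given function. Moreover, miscoordination persists from every initial state other than a pure equilibrium. These properties survive small changes in the environment. It follows that the share of a contract can swing chaotically between less than $1\%$ and more than $99\%$, forever.

The number of actions in Theorem \ref{thm:main} depends on the flow and on the accuracy. Theorem \ref{thm:three} shows that three actions, the fewest possible, already give stable cycles with swings of this size.

Theorem \ref{thm:fav} identifies a restriction that does survive. For generic payoffs and sample-size distributions, there is an asymptotically stable state in which only the two players' favorite actions are used. Hence the attractors of Theorems \ref{thm:main} and \ref{thm:three} cannot robustly attract almost all initial states.

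\paragraph{Insights}
With a small sample, an agent tends to choose her favorite among the actions that she has seen. If the players rank the actions in opposite orders, the two populations are biased in opposite directions. We find a pair of heterogeneous distributions, with mean sample sizes $3/2$ and $2$, for which the biases cancel exactly, whatever the distribution of actions. Near this pair, a small group of better-informed agents has a large influence on long-run play. These agents compare several observations of one action with several observations of another, and we use the ratios between their payoffs to decide which actions influence which. The resulting motion is slow, and it requires large payoff ratios for player 2.

\paragraph{Structure}
Section \ref{sec:model} sets up the model and Section \ref{sec:results} states the results. Sections \ref{sec:disc}--\ref{sec:concl} contain a discussion, the related literature and a conclusion. Complete proofs are in Appendix \ref{app}.

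\section{Contracting Games}\label{sec:model}

\subsection{Model}
Both players have actions $1,\dots,M$. If both choose $m$, player 1 receives $u_m>0$ and player 2 receives $v_m>0$. Otherwise both receive zero. The rankings are \emph{opposed} if $u_1<\dots<u_M$ and $v_1>\dots>v_M$.

A \emph{state} is a pair $(p,q)$ of distributions over actions, one for each population. It is \emph{interior} if all shares are positive. Its \emph{miscoordination probability} is $1-\sum_m p_mq_m$.

\subsection{Evolutionary Dynamics}
Let $\theta_i$ be the finitely supported distribution of sample sizes in population $i$, and let $\mathbb E(\theta_i)$ be its mean. An \emph{environment} is a tuple $(u,v,\theta_1,\theta_2)$.

A sample is a vector $S$ of counts. For player 1, the \emph{score} of action $m$ is $u_mS_m$, and $\BR_1(S)$ is the action with the highest score. Define $\BR_2(S)$ in the same way from $v$. Ties do not occur in the environments of our theorems. A best response always appears in the sample. The \emph{sampling dynamics} are
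\begin{equation}\label{eq:dyn}
\dot p_m=\sum_j\theta_1(j)\Pr\nolimits_{j,q}(\BR_1(S)=m)-p_m,\qquad
\dot q_m=\sum_j\theta_2(j)\Pr\nolimits_{j,p}(\BR_2(S)=m)-q_m,
\end{equation}
where $\Pr_{j,q}$ refers to $j$ independent draws from $q$.

\begin{defn}
An environment has \emph{persistent miscoordination} if there is $c>0$ such that $\liminf_{t\to\infty}\bigl(1-\sum_mp_m(t)q_m(t)\bigr)\ge c$ from every initial state other than the $M$ pure equilibria.
\end{defn}

\subsection{Preliminary Analysis and Examples}\label{sec:prelim}
Suppose that the rankings are opposed, that all sample sizes are at most $K$, and that
\begin{equation}\label{eq:steep}
v_m>Kv_{m+1}\qquad(m<M).
\end{equation}
Then an agent in population 2 chooses the lowest action in her sample. An agent in population 1 with sample size one or two chooses the highest action in hers. It is therefore convenient to use the cumulative shares
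\[
y_m=p_1+\dots+p_m,\qquad z_m=q_1+\dots+q_m\qquad(m<M).
\]
We call the index $m$ a \emph{cut}. By \eqref{eq:steep},
\begin{equation}\label{eq:z}
\dot z_m=\psi(y_m)-z_m,\qquad\text{where}\quad\psi(y)=1-\sum_j\theta_2(j)(1-y)^j.
\end{equation}

\begin{example}[Independent cuts]\label{ex:indep}
If $\theta_1$ is supported on $\{1,2\}$, then $\dot y_m=\theta_1(1)z_m+\theta_1(2)z_m^2-y_m$. Each pair $(y_m,z_m)$ follows the sampling dynamics of a two-action game. Every trajectory therefore converges, by Proposition 1 of AHS.
\end{example}

\begin{example}[A neutral pair]\label{ex:neutral}
Let
\begin{equation}\label{eq:star}
\theta_1^*(1)=\theta_1^*(2)=\frac12,\qquad
\theta_2^*(j)=\frac3j\binom{2j-2}{j-1}\Bigl(\frac29\Bigr)^j\quad(j\ge1).
\end{equation}
Under $\theta_1^*$ we have $\dot y_m=\varphi(z_m)-y_m$, where $\varphi(z)=(z+z^2)/2$. The generating function of the Catalan numbers gives
\[
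1-\sum_j\theta_2^*(j)(1-y)^j=\frac{\sqrt{1+8y}-1}{2}=\varphi^{-1}(y).
\]
Thus $\theta_2^*$ is a probability distribution with mean $2$, and with $\psi=\varphi^{-1}$ every state satisfying $y_m=\varphi(z_m)$ for all $m$ is stationary. Since $\theta_2^*$ has infinite support, it will have to be truncated.
\end{example}

Now give a small share $\nu$ of population 1 a sample size $k\ge3$. Such an agent chooses an action at most $m$ with probability $z_m^k+N_m(z)$, where
\[
N_m(z)=\Pr\nolimits_{k,q}\bigl(\BR_1(S)\le m\text{ and $S$ contains an action above $m$}\bigr).
\]
Change $\theta_2^*$ by an amount of order $\nu$ as well. All its weights are positive, so each can be moved in either direction. We show in Appendix \ref{app:env} that the resulting slow motion is described by the \emph{cut system}
\begin{equation}\label{eq:cut}
\dot z_m=f(z_m)+\frac{N_m(z)}{1+2z_m},\qquad 0<z_1<\dots<z_{M-1}<1,
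\end{equation}
where $f$ can approximate any smooth function. If the cuts stay in disjoint intervals, each of them in effect has its own function $f$. The payoffs $u$ determine how the cuts interact.

\section{Persistent Fluctuations}\label{sec:results}

\subsection{Heterogeneity and Arbitrary Dynamics}
A \emph{target} is a triple $(X,F,\sigma)$, where $X$ is a closed (compact and boundaryless) smooth manifold, $F$ is a smooth vector field on $X$, and $\sigma:X\to(0,1)$ is smooth. Fix a Riemannian metric on $X$.

\begin{defn}
Let $V$ be a $C^2$ vector field with flow $\Phi_t$. A $C^2$ embedding $\iota$ of $X$ into the state space is an \emph{attracting copy} if $\Sigma=\iota(X)$ is invariant and, for some constants $C$ and $\lambda>2\mu\ge0$, the derivative $D\Phi_t$ has norm at most $Ce^{\mu|t|}$ on $T\Sigma$ for all $t$, and at most $Ce^{-\lambda t}$ on the normal (quotient) bundle of $\Sigma$ for $t\ge0$. We write $\iota^*V$ for the $C^1$ vector field induced on $X$.
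\end{defn}

Such a set $\Sigma$ is asymptotically stable, so it attracts an open set of initial states.

\begin{defn}
A vector field $V$, with a distinguished coordinate $o$ called its \emph{output}, \emph{reproduces the target within $\epsilon$} if there are an attracting copy $\iota$ and a speed $\tau>0$ such that
\[
\|\tau^{-1}\iota^*V-F\|_{C^1}<\epsilon\qquad\text{and}\qquad\max_X|o\circ\iota-\sigma|<\epsilon.
\]
\end{defn}

\begin{thm}\label{thm:main}
For every target and every $\epsilon>0$, there are integers $M,K$ and an environment with $M$ actions, opposed rankings and sample sizes at most $K$, such that:
\begin{enumerate}
\item The sampling dynamics, with output $q_1$, reproduce the target within $\epsilon$. The attracting copy consists of interior states in which actions $3,\dots,M$ have total share less than $\epsilon$ in each population.
\item The environment has persistent miscoordination.
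\item Population 1 uses three sample sizes, and $\sum_jj\,|\theta_i(j)-\theta_i^*(j)|<\epsilon$ for $i=1,2$.
\end{enumerate}
Parts 1 and 2 remain true for all nearby payoffs and all nearby distributions on $\{1,\dots,K\}$.
\end{thm}

\begin{proof}[Sketch of proof]
It suffices to reproduce the target with a cut system. We first reproduce it with a network of scalar equations that are coupled linearly. Each node is then represented by the cut between two actions with almost equal payoffs and equal shares. Moving this cut has no first-order effect on the choice of other actions, unless another action has a score strictly between the scores that the two actions obtain from the same number of observations. For each link of the network we add one action with this property, and its share sets the strength of the link. Finally, actions 1 and 2 receive payoffs so low that the split between them responds to the first node but does not affect any node. The formal proof is in Appendices \ref{app:std}--\ref{app:main}.
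\end{proof}

\begin{cor}
For every $\epsilon>0$ there are $M,K$ and a nonempty open set of environments, with $M$ actions and sample sizes at most $K$, that have a chaotic attractor in the following sense. There is an asymptotically stable invariant manifold on which the flow has positive topological entropy and a dense forward orbit. Along this orbit, $q_1$ falls below $\epsilon$ and rises above $1-\epsilon$ at arbitrarily late times.
\end{cor}

\begin{proof}
Let $F$ generate the geodesic flow of a closed hyperbolic surface. Every $C^1$-close field generates an Anosov flow that is orbit equivalent to it (Anosov, 1967), and so is transitive and has positive entropy. Let $\sigma$ take values below $\epsilon/2$ and above $1-\epsilon/2$, and apply Theorem \ref{thm:main} with a sufficiently small error.
\end{proof}

\subsection{Cycles with Three Actions}

\begin{thm}\label{thm:three}
Let $0<\sigma_0<\sigma_1<1$ and $\epsilon>0$. There is a three-action environment with opposed rankings, with $\theta_1$ supported on $\{1,2,3\}$, that has persistent miscoordination and an interior, hyperbolic, attracting periodic orbit. On this orbit, the minimum and maximum of $q_1$ are within $\epsilon$ of $\sigma_0$ and $\sigma_1$, respectively.
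\end{thm}

\begin{proof}[Sketch of proof]
Choose $u$ so that two observations of an action outweigh one observation of the next action, while two observations of action 1 do not outweigh one of action 3. Agents with three observations then shift play from 2 to 1 and from 3 to 2. When action 1 spreads at the expense of action 2, the second shift weakens and action 3 grows. This weakens the first shift, so action 1 recedes. A suitable $f$ turns this feedback into a relaxation oscillation. The formal proof is in Appendix \ref{app:three}.
\end{proof}

\subsection{Stable Play of the Favorite Actions}

\begin{thm}\label{thm:fav}
Fix $K\ge2$ and a contracting game in which each player has a unique best response to every sample of size at most $K$. Let $a$ maximize $u_m$ and let $b$ maximize $v_m$. For Lebesgue-almost every pair of distributions on $\{1,\dots,K\}$, there is an asymptotically stable stationary state in which only $a$ and $b$ are played.
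\end{thm}

\begin{proof}[Sketch of proof]
Suppose that only $a$ and $b$ are in use. Whenever one observation of a third action would make an agent adopt it, one observation of her favorite action would also be decisive. So a third action cannot spread faster than a disturbance of the shares of $a$ and $b$. The formal proof is in Appendix \ref{app:fav}.
\end{proof}

The rankings need not be opposed here. The proof shows that a linearly stable state on $\{a,b\}$ resists every other contract, even a compromise that gives both players nearly their highest payoffs.

\section{Discussion}\label{sec:disc}

\subsection{The Role of Heterogeneity}
Keep the game constructed for Theorem \ref{thm:main}, and remove the small group in population 1 that samples more than two actions. By Example \ref{ex:indep}, every trajectory then converges. Suppose further that everyone in population 1 samples two actions and everyone in population 2 samples $j$ actions, where $2\le j\le K$. The homogeneous case of AHS, applied to each cut, then gives convergence to a pure equilibrium from almost every state. Thus one game can produce a convention or chaos, depending only on the sample sizes.

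Part 1 of Theorem \ref{thm:main} also shows that rarely used contracts cannot be ignored. On the attractor, almost everyone uses one of two actions, and yet the convergence theorem for two-action games fails to describe their behavior.

\subsection{Scope of the Results}
Theorems \ref{thm:main} and \ref{thm:three} are existence results. Player 2's payoffs satisfy \eqref{eq:steep}, the speed $\tau$ is small, and the open sets of environments and of initial states may be small. We do not claim that chaos is typical. We also do not know whether cycles can occur in a symmetric contracting game played by one population, or in a contracting game in which each population has a single sample size.

\section{Related Literature}\label{sec:lit}

\paragraph{Sampling Dynamics}
The dynamics go back to Sandholm (2001) and Osborne and Rubinstein (2003). Oyama, Sandholm and Tercieux (2015) allow random sample sizes and give conditions for almost global convergence to a strict equilibrium. Salant and Cherry (2020) and Sawa and Wu (2023) introduce statistical inference, and Osawa (2026) adds logit choice. These papers mainly concern stationary states and their stability. The closest work is AHS, from which we take the model and the idea that heterogeneous samples sustain miscoordination. The hypotheses of our Lemma \ref{lem:persist} are modeled on their Theorem 4. We know of no earlier periodic or chaotic attractor for sampling dynamics in a contracting game.

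\paragraph{Complex Dynamics}
Foster and Young (1998) show that fictitious play can fail to converge in a coordination game, using nontrivial off-diagonal payoffs. Smale (1976) embeds arbitrary flows in systems of competing species. Andrade, Frongillo and Piliouras (2021) approximate arbitrary flows over finite horizons by replicator dynamics with an unrestricted payoff matrix. Here the payoff matrices are diagonal, and the approximation holds on an attractor that persists under perturbations.

Two ingredients of our proof have precedents. Realizing vector fields on invariant manifolds, and approximating them by neural networks, are established methods (Funahashi and Nakamura, 1993; Pol\'a\v{c}ik, 1995; Vakulenko, 2000). The first two steps of Proposition \ref{prop:net} follow this work. Also, it is familiar in the geometric case that a minimum of randomly many draws can undo a maximum (Marshall and Olkin, 1997). Example \ref{ex:neutral} is an identity of the same kind.

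\section{Conclusion}\label{sec:concl}
In two-population contracting games with opposed rankings, heterogeneous samples can prevent play from settling at all. Three actions allow large stable cycles, and sufficiently many actions allow an approximation of any smooth flow on a closed manifold. For generic environments, a stable state on the players' favorite actions coexists with any such attractor, so the long-run outcome depends on initial play.

\appendix
\section{Appendix: Formal Proofs}\label{app}

\subsection{Standard Results on Invariant Manifolds}\label{app:std}

\begin{fact}[Fenichel, 1971; Hirsch, Pugh and Shub, 1977, Theorem 4.1]\label{fact:reg}
Let $\iota$ be an attracting copy for $V$, and let $V_n\to V$ in $C^2$ on a neighborhood of $\iota(X)$. For large $n$, the field $V_n$ has an attracting copy $\iota_n$, and $\iota_n\to\iota$ in $C^2$.
\end{fact}

Call a smooth family $V_\kappa$ of vector fields on an open subset of $\mathbb R^n$ \emph{slow--fast} if $V_0$ vanishes on a submanifold $E$ and, at every point of $E$, the matrix $DV_0$ has $n-\dim E$ eigenvalues with negative real part. The \emph{reduced field} $R$ on $E$ is the projection of $\partial_\kappa V_\kappa|_{\kappa=0}$ onto $TE$ along the stable subspace of $DV_0$.

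\begin{fact}[Fenichel, 1979, Theorem 9.1]\label{fact:sing}
For a slow--fast family and a compact subset of $E$, there are a neighborhood $E'\subset E$ of this subset and a $C^3$ family of embeddings $e_\kappa:E'\to\mathbb R^n$, defined for small $\kappa$, such that $e_0$ is the inclusion, $V_\kappa$ is tangent to $E_\kappa=e_\kappa(E')$, and $\kappa^{-1}e_\kappa^*V_\kappa\to R$ in $C^2$ as $\kappa\downarrow0$.
\end{fact}

\begin{lem}\label{lem:transfer}
Fix a target, an output and $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $V$ reproduces the target within $\epsilon$, so does every field sufficiently $C^2$-close to $V$ near the copy.
\item[(b)] If the reduced field of a slow--fast family reproduces the target within $\epsilon$, so does $V_\kappa$ for small $\kappa>0$.
\end{enumerate}
In both cases the new copies converge to the original one.
\end{lem}

\begin{proof}
Part (a) follows from Fact \ref{fact:reg}, since $\iota_n^*V_n\to\iota^*V$ in $C^1$ and the required inequalities are strict.

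For (b), apply (a) to $\kappa^{-1}e_\kappa^*V_\kappa$ and compose the resulting copy with $e_\kappa$. This gives an invariant manifold $\Sigma_\kappa$ that satisfies both inequalities, with speed $\kappa\tau$, and is attracting within $E_\kappa$. Its tangential rate $\mu$ can be taken to be $O(\kappa)$. For a large fixed $T$, the time-$T$ map of $V_0$ contracts $\mathbb R^n/TE$ by a factor of at most $1/4$ near the original copy. By continuity, the flow of $V_\kappa$ contracts $\mathbb R^n/TE_\kappa$ along $\Sigma_\kappa$ at a rate bounded away from zero. The normal bundle of $\Sigma_\kappa$ thus has an invariant subbundle $TE_\kappa/T\Sigma_\kappa$ and a quotient $\mathbb R^n/TE_\kappa$ that are both contracted at rates greater than $2\mu$. The same is then true of the whole normal bundle.
\end{proof}

Reproducing a target is also unaffected by smooth changes of coordinates that keep the output, and by multiplying the field by a positive constant. We apply Lemma \ref{lem:transfer} finitely many times, always fixing one parameter before choosing the next.

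\subsection{Persistent Miscoordination}

\begin{lem}\label{lem:persist}
Suppose that the rankings are opposed, sample sizes are at most $K$, and \eqref{eq:steep} holds. If
\begin{equation}\label{eq:persist}
\theta_1(1)\,\mathbb E(\theta_2)>1\qquad\text{and}\qquad\theta_2(1)\bigl(\theta_1(1)+2\theta_1(2)\bigr)>1,
\end{equation}
then the environment has persistent miscoordination.
\end{lem}

\begin{proof}
Consider a differentiable path in $[0,1]^2$ that does not start at $(0,0)$ and satisfies
\[
\dot y\ge g_1(z)-y,\qquad\dot z\ge g_2(y)-z,
\]
where the $g_i$ are smooth and strictly increasing, $g_i(0)=0$, and $g_1'(0)g_2'(0)>1$. Both coordinates are positive for $t>0$. Choose $c>0$, $\lambda>1$ and $x_0>0$ such that $g_1(x)\ge\lambda cx$ and $g_2(cx)\ge\lambda x$ on $[0,x_0]$. Put $x(t)=\min\{y(t)/c,z(t)\}$. Whenever $x(t)\le x_0$, its right derivative is at least $(\lambda-1)x(t)$. Hence $\liminf x(t)\ge x_0$, and this bound does not depend on the path.

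If the initial state is not a pure equilibrium, some cut has $(y_m,z_m)\notin\{(0,0),(1,1)\}$. Apply the argument to $(y_m,z_m)$, with $g_1(x)=\theta_1(1)x$ and $g_2=\psi$, noting that $\psi'(0)=\mathbb E(\theta_2)$. Apply it also to $(1-y_m,1-z_m)$, with $g_1(x)=\theta_1(1)x+\theta_1(2)(2x-x^2)$ and $g_2(x)=\theta_2(1)x$. It follows that $z_m$ is eventually bounded away from $0$ and $1$, by a constant independent of the initial state. The miscoordination probability is at least $y_m(1-z_m)+(1-y_m)z_m\ge\min\{z_m,1-z_m\}$.
\end{proof}

\subsection{From Cut Systems to Environments}\label{app:env}

\begin{prop}\label{prop:env}
Let $u_1<\dots<u_M$ have pairwise irrational ratios, let $k\ge3$, and let $f$ be smooth on $(0,1)$. Suppose that the cut system \eqref{eq:cut}, with output $z_1$, reproduces a target within $\epsilon$. Then there are $K$ and an environment $(u,v,\theta_1,\theta_2)$, with opposed rankings and sample sizes at most $K$, such that:
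\begin{enumerate}
\item The sampling dynamics, with output $q_1$, reproduce the target within $\epsilon$. The copy can be taken arbitrarily close to the lift of the given copy by $y_m=\varphi(z_m)$.
\item Conditions \eqref{eq:steep} and \eqref{eq:persist} hold.
\item The support of $\theta_1$ is $\{1,2,k\}$, and $\sum_jj\,|\theta_i(j)-\theta_i^*(j)|<\epsilon$ for $i=1,2$.
\end{enumerate}
\end{prop}

\begin{proof}
Take a compact interval in $(0,1)$ whose interior contains all coordinates of all points of the copy. Choose a smooth $g$ on $[0,1]$, with $g(0)=g(1)=0$ and $g'(0),g'(1)>2$, such that on this interval
\begin{equation}\label{eq:fg}
f(z)=\frac{z^k-\varphi(z)}{1+2z}+\frac12\,g(\varphi(z)).
\end{equation}
The Bernstein polynomials of $g$ converge to $g$ in $C^2$ and vanish at $0$ and $1$. By Lemma \ref{lem:transfer}(a), we may therefore assume that $g$ is a polynomial. Write $g(y)=-\sum_{j\ge1}\gamma_j(1-y)^j$. The sum is finite, and $\sum_j\gamma_j=0$.

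Let $\theta_1(1)=\theta_1(2)=(1-\nu)/2$ and $\theta_1(k)=\nu$, and let $\theta_2=\theta_2^*+\nu\gamma$. These are probability distributions for small $\nu>0$, because every $\theta_2^*(j)$ is positive. The corresponding equations of Section \ref{sec:prelim} are
\begin{equation}\label{eq:full}
\dot y_m=\varphi(z_m)-y_m+\nu\bigl(z_m^k+N_m(z)-\varphi(z_m)\bigr),\qquad
\dot z_m=\varphi^{-1}(y_m)-z_m+\nu g(y_m).
\end{equation}
At $\nu=0$, the manifold $E=\{y_m=\varphi(z_m)\text{ for all }m\}$ consists of stationary points. The Jacobian there has one block for each cut,
\[
\begin{pmatrix}-1&\varphi'(z_m)\\ 1/\varphi'(z_m)&-1\end{pmatrix},
\]
with eigenvalues $0$ and $-2$ and eigenvectors $(\varphi',1)$ and $(\varphi',-1)$. So the family is slow--fast. The projection of a vector $(w_1,w_2)$ onto the first eigenvector along the second has $z$-component $w_1/(2\varphi')+w_2/2$. Since $2\varphi'(z)=1+2z$, equation \eqref{eq:fg} shows that the reduced field is \eqref{eq:cut} near the copy. By Lemma \ref{lem:transfer}(b), system \eqref{eq:full} reproduces the target for small $\nu$.

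We have $\mathbb E(\theta_2)=\psi'(0)=2+\nu g'(0)$ and $\theta_2(1)=\psi'(1)=\frac23+\nu g'(1)$. The two products in \eqref{eq:persist} are thus
\[
(1-\nu)\bigl(1+\tfrac12\nu g'(0)\bigr)\qquad\text{and}\qquad(1-\nu)\bigl(1+\tfrac32\nu g'(1)\bigr).
\]
Both exceed one for small $\nu$. Fix $\nu$ so that this, the conclusion of the previous paragraph, and part 3 all hold.

Finally, move the mass of $\theta_2$ above $K$ to $K$, where $K\ge k$. The tail of $\theta_2$ is exponentially small, so the resulting function $\psi$ converges in $C^2[0,1]$ to $\varphi^{-1}+\nu g$ as $K\to\infty$. For large $K$, the strict inequalities persist and Lemma \ref{lem:transfer}(a) applies. Set $v_m=(K+1)^{M-m}$. Then \eqref{eq:steep} holds, and the truncated system is exactly \eqref{eq:dyn} in cumulative coordinates.
\end{proof}

\subsection{Networks}

A \emph{network} is a system
\begin{equation}\label{eq:net}
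\dot\xi_J=h_J(\xi_J)+\sum_{I\ne J}L_{JI}\,\xi_I,\qquad J=1,\dots,n,
\end{equation}
where each $h_J$ is smooth on an open interval. It is \emph{graded} if every column $I$ satisfies
\[
0<L_{1I}<L_{2I}<\dots<L_{I-1,I}\qquad\text{and}\qquad L_{I+1,I}<\dots<L_{nI}<0.
\]

\begin{prop}\label{prop:net}
For every target and $\epsilon>0$, some graded network with $n\ge2$ and output $\xi_1$ reproduces the target within $\epsilon$.
\end{prop}

\begin{proof}
\emph{Step 1: a field on Euclidean space.} Embed $X$ in some $\mathbb R^d$ so that the first coordinate is $\sigma$. Let $\pi$ be the nearest-point projection from a tubular neighborhood onto $X$, and put
\[
G(x)=F(\pi(x))-\lambda\bigl(x-\pi(x)\bigr).
\]
The field $G$ equals $F$ on $X$. Since $F(\pi(x))$ is orthogonal to $x-\pi(x)$, the distance to $X$ decays exactly at rate $\lambda$. For large $\lambda$, the embedding is therefore an attracting copy, and $G$ reproduces the target exactly, with output $x_1$.

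\emph{Step 2: a network.} Polynomials are dense in $C^2$ on compact sets, and every monomial is a $C^2$ limit of finite differences of $e^{c\cdot x}$ with respect to $c$. By Lemma \ref{lem:transfer}(a), we may replace $G$ by a finite sum $\sum_jb_je^{c_j\cdot x}$ with $b_j,c_j\in\mathbb R^d$. Consider the network
\[
\dot x=\sum_jb_jw_j,\qquad\dot w_j=\kappa^{-1}(c_j\cdot x-\log w_j),\qquad w_j>0.
\]
After multiplication by $\kappa$ it is slow--fast, with $E=\{w_j=e^{c_j\cdot x}\}$ and with the $w$-coordinates as stable subspace. Its reduced field is $\sum_jb_je^{c_j\cdot x}$, so it reproduces the target for small $\kappa$. Fix $\kappa$ and rename all variables $x_1,\dots,x_\ell$, keeping $x_1$. The network then reads $\dot x_i=\hat h_i(x_i)+\sum_{j\ne i}W_{ij}x_j$.

\emph{Step 3: a graded network.} Let $n=2\ell$ and $T>2\max|W_{ij}|$. Put $L^0_{JI}=TJ$ for $J<I$, and $L^0_{JI}=T(J-n-1)$ for $J>I$. Obtain $L$ from $L^0$ by adding $W_{ij}$ to entry $(2i-1,2j-1)$ for all $i\ne j$, and subtracting $1/\kappa$ from entry $(2i,2i-1)$ for all $i$, where $\kappa>0$ is a new parameter. The first change is smaller than half the gaps in $L^0$. The second lowers only an entry immediately below the diagonal. Hence $L$ is graded. Set
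\[
h_{2i-1}(\xi)=\hat h_i(\xi)+L^0_{2i-1,2i}\,\xi,\qquad h_{2i}(\xi)=-\xi/\kappa.
\]
After multiplication by $\kappa$ this network is slow--fast, with $E=\{\xi_{2i}=-\xi_{2i-1}\text{ for all }i\}$ and with the even coordinates as stable subspace. For $j\ne i$ we have $L^0_{2i-1,2j-1}=L^0_{2i-1,2j}$. So on $E$ all terms involving $L^0$ cancel in the odd rows, and the reduced field is the network of Step 2 with $x_i=\xi_{2i-1}$. Lemma \ref{lem:transfer}(b) completes the proof.
\end{proof}

\subsection{Encoding a Network in Payoffs}

\begin{prop}\label{prop:game}
For every target and $\epsilon>0$, there are $k\ge3$, payoffs $u_1<\dots<u_M$ with pairwise irrational ratios, and a smooth $f$, such that the cut system with output $z_1$ reproduces the target within $\epsilon$, with $z_2>1-\epsilon/2$ on the copy.
\end{prop}

\begin{proof}
We may assume that $\epsilon<\min_X\min\{\sigma,1-\sigma\}$. Take the graded network of Proposition \ref{prop:net}. Then $\xi_1\in(0,1)$ on its copy. Throughout this proof, $\BR=\BR_1$ and $\Pr=\Pr_{k,q}$.

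\medskip\noindent\emph{Step 1: actions and payoffs.}
Choose $1<U_1<\dots<U_n<2$ with pairwise irrational ratios, and put $U_0=1$ and $U_{n+1}=2$. Besides actions 1 and 2, the game has the following \emph{minor} actions, each with a \emph{nominal payoff} $\bar u$.
\begin{itemize}
\item For each node $I$ there is a \emph{pair} of actions $P_I^-,P_I^+$, both with nominal payoff $U_I$.
\item For each $J\ne I$ there is a \emph{link} action $A=(J,I)$, with \emph{source} $I$. Its nominal payoff is $\bar u_A=(\beta_A/\alpha_A)U_I$, where $\alpha_A,\beta_A$ are coprime positive integers chosen so that
\[
\bar u_A\in(U_{J-1},U_J)\ \text{ if }J<I,\qquad\bar u_A\in(U_J,U_{J+1})\ \text{ if }J>I.
\]
\end{itemize}
Let $k=\max_A(\alpha_A+\beta_A)$. Since $\alpha_A\ne\beta_A$, we have $k\ge3$. Take $\eta>0$ so small that $\bar u_m(1\pm\eta)\in(1,2)$ for every minor action $m$, and
\begin{equation}\label{eq:sep}
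i\bar u_m<j\bar u_{m'}\quad\Longrightarrow\quad i\bar u_m(1+\eta)<j\bar u_{m'}(1-\eta)
\end{equation}
for all minor $m,m'$ and all integers $1\le i,j\le k$. The actual payoffs are
\[
u_{P_I^\pm}=U_I(1\pm\eta),\qquad u_A=\bar u_A(1+\eta_A)\ \text{ with }|\eta_A|<\eta,
\]
and $u_1,u_2$ are chosen so that
\begin{equation}\label{eq:major}
U_1(1-\eta)<(k-1)u_1<(k-1)u_2<U_1(1+\eta).
\end{equation}
By avoiding countably many values in each choice of $\eta,\eta_A,u_1,u_2$, we make all payoff ratios irrational. Number the actions in increasing order of payoff. Actions 1 and 2 come first, because $u_2<1$, and the members of each pair are adjacent. We use two consequences of \eqref{eq:sep} and \eqref{eq:major}.
\begin{enumerate}
\item[(i)] If a sample contains an action above $P_1^-$, or contains some minor action twice, then that action has a higher score than actions 1 and 2.
\item[(ii)] If a sample contains $P_1^-$, its best response is action 1 if and only if all of the other $k-1$ observations are action 1.
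\end{enumerate}
For (i), the scores of actions 1 and 2 are at most $(k-1)u_2<u_{P_1^+}<2$. For (ii), note that $(k-2)(1+\eta)<(k-1)(1-\eta)$, so $(k-2)u_1<u_{P_1^-}<(k-1)u_1$.

\medskip\noindent\emph{Step 2: the effect of moving mass within a pair.}
Let $s>0$ be small. In the \emph{reference state}, every member of a pair has share $s$, link $A$ has a share $q_A=O(s)$ to be chosen below, and actions 1 and 2 together have the remaining share $Q=1-O(s)$. Let $\zeta_I$ be the cumulative share up to and including $P_I^-$, and let $\zeta_I^*$ be its reference value. Let $\partial_I$ denote the derivative with respect to $\zeta_I$ at the reference state. It moves mass from $P_I^+$ to $P_I^-$.

Fix $I$. For a sample $S$, let $S_-$ and $S_+$ be the counts of $P_I^-$ and $P_I^+$, and let $S'$ be the sample with these counts exchanged. At the reference state, $\Pr(S')=\Pr(S)$ and $\partial_I\Pr(S)=(S_--S_+)\Pr(S)/s$. Thus, for an action $m$ outside pair $I$,
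\begin{equation}\label{eq:swap}
\partial_I\Pr(\BR=m)=\frac1s\sum_{S:\,S_->S_+}(S_--S_+)\Pr(S)\Bigl[\mathbf 1\{\BR(S)=m\}-\mathbf 1\{\BR(S')=m\}\Bigr].
\end{equation}
By \eqref{eq:sep}, the highest score within the pair is $S_-U_I(1-\eta)$ in $S$, and $S_-U_I(1+\eta)$ in $S'$. So the bracket equals one if $m$ has the highest score outside the pair and this score lies between these two numbers. Otherwise it equals zero.

Suppose that $m$ is minor and the bracket equals one. By \eqref{eq:sep}, $S_m\bar u_m=S_-U_I$. The ratios of the $U$'s are irrational, so $m$ must be a link $A$ with source $I$, and $(S_A,S_-)$ must be a positive integer multiple of $(\alpha_A,\beta_A)$. Hence \eqref{eq:swap} vanishes for every minor action outside pair $I$ that is not a link with source $I$. If $I\ge2$, it also vanishes for $m=1,2$, by (i).

Now let $A$ be a link with source $I$. The bracket equals one when $S_A=\alpha_A$, $S_-=\beta_A$, and all remaining observations are actions 1 or 2. Indeed, either $\alpha_A\ge2$ or $\beta_A\ge2$, so the score of $A$ exceeds $2$. Every other contributing sample contains these minor observations and at least one more. Therefore
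\begin{equation}\label{eq:link}
\partial_I\Pr(\BR=A)=C_A\,q_A^{\alpha_A}s^{\beta_A-1}\bigl(1+O(s)\bigr),\qquad
C_A=\frac{\beta_A\,k!}{\alpha_A!\,\beta_A!\,(k-\alpha_A-\beta_A)!}.
\end{equation}

\medskip\noindent\emph{Step 3: the shares of the links.}
Put $L_{0I}=L_{n+1,I}=0$. For $A=(J,I)$, let $c_A=L_{JI}-L_{J-1,I}$ if $J<I$, and $c_A=L_{J+1,I}-L_{JI}$ if $J>I$. These numbers are positive because the network is graded. Define $q_A$ by
\[
C_A\,q_A^{\alpha_A}s^{\beta_A-1}=3c_As^k.
\]
Since $k\ge\alpha_A+\beta_A$, we have $q_A=O(s)$, as assumed.

Write $\tilde N_J$ for the function $N_m$ at the cut $m=P_J^-$. It differs from $\Pr(\BR\le P_J^-)$ by $\zeta_J^k$. If $J<I$, the links with source $I$ below this cut are $(1,I),\dots,(J,I)$, and we add their derivatives \eqref{eq:link}. If $J>I$, we use the complementary event: the links with source $I$ above the cut are $(J,I),\dots,(n,I)$, and we subtract their derivatives. In both cases the sum telescopes, and
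\begin{equation}\label{eq:jac}
\partial_I\tilde N_J=3s^k\bigl(L_{JI}+O(s)\bigr)\qquad(I\ne J).
\end{equation}

\medskip\noindent\emph{Step 4: nonlinear terms.}
Consider the \emph{slice} on which $z_1$ and $\zeta=(\zeta_1,\dots,\zeta_n)$ vary, with $|\zeta_I-\zeta_I^*|<s/2$, while all other cuts keep their reference values. In particular, $z_2=Q$.

A sample counted by $\tilde N_J$ contains an action above $P_J^-$. By (i), its best response is minor and is determined by the counts of the minor actions. The best response beats an observed action with a higher payoff, so it is observed at least twice. Hence $\tilde N_J$ is a polynomial in $Q$ and the minor shares, with coefficients independent of $s$, and each term has degree at least three in the minor shares. It follows that, on the slice,
\[
R_J(\zeta)=\frac{\tilde N_J}{1+2\zeta_J}
\]
does not depend on $z_1$, and its second derivatives are $O(s)$. Since $\zeta_J^*=1-O(s)$, equation \eqref{eq:jac} gives $\partial_IR_J=s^k(L_{JI}+O(s))$ for $I\ne J$.

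By (i) and (ii), action 1 is chosen only if all observations lie below $P_1^-$, or if the sample consists of one $P_1^-$ and $k-1$ copies of action 1. Thus, on the slice,
\begin{equation}\label{eq:N1}
N_1=H_s(z_1)+kz_1^{k-1}(\zeta_1-\zeta_1^*)
\end{equation}
for some polynomial $H_s$.

\medskip\noindent\emph{Step 5: the function $f$ on the slice.}
First append to the network the equation
\begin{equation}\label{eq:follow}
\dot z_1=\Lambda\,\frac{kz_1^{k-1}}{1+2z_1}\,(\xi_1-z_1),\qquad z_1\in(0,1).
\end{equation}
After multiplication by $\kappa=1/\Lambda$, the extended system is slow--fast, with $E=\{z_1=\xi_1\}$ and with the network as reduced field. Fix $\Lambda$ so large that the extended system reproduces the target within $\epsilon$, now with output $z_1$. Choose compact intervals $D_0\subset(0,1)$ and $D_1,\dots,D_n$, the latter inside the domains of the $h_J$, such that the interior of $D_0\times\dots\times D_n$ contains the copy.

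Put $\delta=\Lambda s^k$ and $\zeta_J=\zeta_J^*+\delta\xi_J$. Since $\delta=o(s)$ and $Q\to1$, for small $s$ the intervals $D_0$ and $\zeta_J^*+\delta D_J$ are disjoint and contain no reference value of any other cut. Define $f$ on them by
\begin{align*}
f(z)&=-\frac{H_s(z)+\delta kz^k}{1+2z}&&(z\in D_0),\\
f(\zeta_J^*+\delta\xi)&=-R_J(\zeta^*)-\delta\xi\,\partial_JR_J+\delta s^kh_J(\xi)&&(\xi\in D_J).
\end{align*}
Consider the equations \eqref{eq:cut} for $z_1$ and $\zeta$, with the other cuts held fixed, and divide the field by $s^k$. By \eqref{eq:N1}, the equation for $z_1$ becomes exactly \eqref{eq:follow}. The equation for $\xi_J$ becomes
\[
\dot\xi_J=h_J(\xi_J)+\sum_{I\ne J}\bigl(L_{JI}+O(s)\bigr)\xi_I
+\frac{R_J(\zeta^*+\delta\xi)-R_J(\zeta^*)-\delta\sum_I\xi_I\,\partial_IR_J}{\delta s^k}.
\]
By Step 4 and Taylor's theorem, the last term has $C^2$ norm $O(s\delta/s^k)=O(s)$. So this system converges in $C^2$ to the extended network as $s\to0$. By Lemma \ref{lem:transfer}(a), we can fix $s$ so that it reproduces the target within $\epsilon$ and $Q>1-\epsilon/2$.

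\medskip\noindent\emph{Step 6: the remaining cuts.}
Around the reference value $z_m^*$ of each remaining cut, choose a small closed interval, so that these intervals and those of Step 5 are all disjoint. On it, put $f(z)=-(z-z_m^*)/\kappa$. Extend $f$ smoothly to $(0,1)$. After multiplication by $\kappa$, the full cut system is slow--fast on the interior of the product of these intervals. The manifold $E$ is part of the slice, the stable subspace is spanned by the remaining cuts, and the reduced field is the system of Step 5, before division by $s^k$. Lemma \ref{lem:transfer}(b) gives the result for small $\kappa$, and $z_2\to Q$ uniformly on the copy as $\kappa\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Arbitrary Dynamics)}\label{app:main}
Apply Proposition \ref{prop:env} to the cut system of Proposition \ref{prop:game}. The lifted copy consists of interior states. On it, $1-z_2<\epsilon/2$ and $1-\varphi(z_2)<3\epsilon/4$, because $\varphi'\le3/2$. This gives parts 1 and 3. Lemma \ref{lem:persist} gives part 2.

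No sample of size at most $K$ produces a tie, by the irrationality of player 1's payoff ratios and by \eqref{eq:steep}. So small changes in payoffs leave \eqref{eq:dyn} unchanged. The field depends continuously in $C^2$ on the distributions, and the inequalities \eqref{eq:steep} and \eqref{eq:persist} are strict. Lemmas \ref{lem:transfer}(a) and \ref{lem:persist} now give the last assertion.\qed

\subsection{Proof of Theorem \ref{thm:three} (Three Actions)}\label{app:three}
Let
\[
C(\xi)=\frac{\sigma_0+\sigma_1}{2}+\frac{\sigma_1-\sigma_0}{4}\,(3\xi-\xi^3),
\]
so that $C(-2)=C(1)=\sigma_1$ and $C(-1)=C(2)=\sigma_0$. Let $\Gamma$ be the closed curve formed by the two arcs $\{z=C(\xi),\ 1\le|\xi|\le2\}$ and the two horizontal segments that join their endpoints. We use the following case of the classical theorem on relaxation oscillations.

\begin{fact}[Krupa and Szmolyan, 2001, Theorem 2.1]\label{fact:relax}
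Let $\rho_1,\rho_2$ be smooth positive functions of $(\xi,z,s)$ near $[-2,2]\times[\sigma_0,\sigma_1]\times\{0\}$. For small $s>0$, the system
\[
\dot\xi=\rho_1\,\bigl(C(\xi)-z\bigr),\qquad\dot z=s\rho_2\,\xi
\]
has a hyperbolic attracting periodic orbit, which converges to $\Gamma$ in the Hausdorff distance as $s\to0$.
\end{fact}

The hypotheses of the cited theorem hold because the curve $z=C(\xi)$ has two nondegenerate folds, its outer branches attract, its middle branch repels, and the slow flow on the outer branches moves toward the folds and does not vanish there.

Take $u=(1,\sqrt3,\sqrt5)$ and $k=3$. The only samples whose best response is not their highest action are $\{1,1,2\}$ and $\{2,2,3\}$. Hence
\[
N_1=3z_1^2(z_2-z_1),\qquad N_2=3(z_2-z_1)^2(1-z_2).
\]
Write $z_2=1-3s+s\xi$ with $|\xi|\le5/2$, and let $z_1\in[\sigma_0/2,(1+\sigma_1)/2]$. For small $s$ these ranges are disjoint, so we can choose a smooth $f$ with
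\[
f(z_1)=-\frac{3z_1^2(1-3s-z_1)}{1+2z_1},\qquad f(z_2)=-\frac{3(z_2-C(\xi))^2(1-z_2)}{1+2z_2}.
\]
The cut system becomes
\[
\dot\xi=\frac{3(3-\xi)\bigl(2z_2-z_1-C(\xi)\bigr)}{1+2z_2}\,\bigl(C(\xi)-z_1\bigr),\qquad
\dot z_1=s\,\frac{3z_1^2}{1+2z_1}\,\xi.
\]
At $s=0$ we have $z_2=1$, so both prefactors are positive on $[-2,2]\times[\sigma_0,\sigma_1]$. By Fact \ref{fact:relax}, for small $s$ there is a hyperbolic attracting cycle on which the extremes of $z_1$ are within $\epsilon/2$ of $\sigma_0$ and $\sigma_1$.

Take this cycle as a target, with its own vector field and with $\sigma=z_1$. The cut system reproduces this target exactly. Apply Proposition \ref{prop:env} with an error smaller than both $\epsilon/2$ and the minimum speed on the cycle. The resulting copy is a circle without stationary points, and hence a hyperbolic attracting periodic orbit. Lemma \ref{lem:persist} gives persistent miscoordination.\qed

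\subsection{Proof of Theorem \ref{thm:fav} (Favorite Actions)}\label{app:fav}
Since $K\ge2$, each player's payoffs are distinct. The face on which only $a$ and $b$ are played is invariant. The probability of choosing an action is a polynomial divisible by that action's share in the other population. So, at a stationary state on the face, the Jacobian is block triangular. It has one block for the face and, for each $m\notin\{a,b\}$, a block
\[
\begin{pmatrix}-1&\lambda_1^m\\ \lambda_2^m&-1\end{pmatrix},\qquad
\lambda_i^m=\sum_jj\,\theta_i(j)\Pr\bigl(\BR_i(Y+\mathbf e_m)=m\bigr).
\]
Here $Y$ is a sample of size $j-1$ from the other population, and $\mathbf e_m$ is one observation of $m$. The eigenvalues of this block are $-1\pm\sqrt{\lambda_1^m\lambda_2^m}$.

If $a=b$, the face is a single state and $\lambda_i^m=\theta_i(1)$. This state is asymptotically stable whenever $\theta_1(1)\theta_2(1)<1$.

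Suppose that $a\ne b$. On the face, let $g_i(x)$ be the probability that an agent of population $i$ chooses $a$ when its share in the other population is $x$. The block for the face has the same form as above, with off-diagonal entries
\[
\lambda_i=g_i'=\sum_jj\,\theta_i(j)\Pr\bigl(\BR_i(Y+\mathbf e_a)=a\text{ and }\BR_i(Y+\mathbf e_b)=b\bigr).
\]
If $\BR_1(Y+\mathbf e_m)=m$, then $Y_a=0$ and $Y_bu_b<u_m<u_a$. In that event, $\BR_1(Y+\mathbf e_a)=a$ and $\BR_1(Y+\mathbf e_b)=b$. Hence $\lambda_1^m\le\lambda_1$. Exchanging the roles of the players gives $\lambda_2^m\le\lambda_2$. A stationary state on the face with $\lambda_1\lambda_2<1$ is therefore asymptotically stable in the full game.

It remains to find one. Stationary states on the face correspond to fixed points of $G=g_2\circ g_1$, which include $0$ and $1$, and $\lambda_1\lambda_2=G'$. Suppose that $G'\ne1$ at every fixed point. If $G'(0)<1$ or $G'(1)<1$, we are done. Otherwise $G(x)-x$ is positive near $0$ and negative near $1$, and $G'<1$ at its first interior zero.

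Finally, fix $\theta_2$. Moving mass in $\theta_1$ from size one to size two changes $g_1(x)$ at rate $x(1-x)$, and $g_2'>0$ on $(0,1)$. Thus $(\theta_1,x)\mapsto G(x)-x$ is a submersion for interior $\theta_1$ and $x$. By the parametric transversality theorem, for almost every $\theta_1$ we have $G'\ne1$ at all interior fixed points. Each of $G'(0)$ and $G'(1)$ is an affine function of $\theta_1$ that is either nonconstant or identically zero, so it equals one only on a null set. Fubini's theorem completes the proof.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Andrade, G. P., R. Frongillo, and G. Piliouras (2021). Learning in matrix games can be arbitrarily complex. \emph{Conference on Learning Theory}. arXiv:2103.03405.

Anosov, D. V. (1967). Geodesic flows on closed Riemannian manifolds of negative curvature. \emph{Proceedings of the Steklov Institute of Mathematics} 90.

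Arigapudi, S., Y. Heller, and A. Schreiber (2025). Heterogeneous noise and stable miscoordination. \emph{American Economic Journal: Microeconomics}. arXiv:2305.10301.

Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. \emph{Indiana University Mathematics Journal} 21, 193--226.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. \emph{Journal of Differential Equations} 31, 53--98.

Foster, D. P., and H. P. Young (1998). On the nonconvergence of fictitious play in coordination games. \emph{Games and Economic Behavior} 25, 79--96.

Funahashi, K., and Y. Nakamura (1993). Approximation of dynamical systems by continuous time recurrent neural networks. \emph{Neural Networks} 6, 801--806.

Hirsch, M. W., C. C. Pugh, and M. Shub (1977). \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583. Springer.

Krupa, M., and P. Szmolyan (2001). Relaxation oscillation and canard explosion. \emph{Journal of Differential Equations} 174, 312--368.

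Marshall, A. W., and I. Olkin (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika} 84, 641--652.

Osawa, M. (2026). Sampling logit equilibrium and endogenous payoff distortion. arXiv:2603.09539.

Osborne, M. J., and A. Rubinstein (2003). Sampling equilibrium, with an application to strategic voting. \emph{Games and Economic Behavior} 45, 434--441.

Oyama, D., W. H. Sandholm, and O. Tercieux (2015). Sampling best response dynamics and deterministic equilibrium selection. \emph{Theoretical Economics} 10, 243--281.

Pol\'a\v{c}ik, P. (1995). High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations. \emph{Journal of Differential Equations} 119, 24--53.

Salant, Y., and J. Cherry (2020). Statistical inference in games. \emph{Econometrica} 88, 1725--1752.

Sandholm, W. H. (2001). Almost global convergence to $p$-dominant equilibrium. \emph{International Journal of Game Theory} 30, 107--116.

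Sawa, R., and J. Wu (2023). Statistical inference in evolutionary dynamics. \emph{Games and Economic Behavior} 137, 294--316.

Smale, S. (1976). On the differential equations of species in competition. \emph{Journal of Mathematical Biology} 3, 5--7.

Vakulenko, S. (2000). Dissipative systems generating any structurally stable chaos. \emph{Advances in Differential Equations} 5, 1139--1178.

Young, H. P. (1998). Conventional contracts. \emph{Review of Economic Studies} 65, 773--792.
\par\endgroup

\end{document}
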